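# The Band 1/2 < p/n < 2: A Sharp Threshold for Weak-to-Strong Generalization in Ridgeless Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on the labels of a weak teacher can follow a better scaling law than the teacher. Wu, Chen, Misiakiewicz and Mondelli showed this for random feature ridge regression, using a student whose ridge or width keeps its effective dimension polynomially below its sample size. We determine how far repeated distillation can remove this requirement. In the Gaussian random feature model, we consider chains of ridgeless students, each with $p$ fresh features and $n$ fresh inputs labeled by its predecessor. Our main result is a lower bound. If the students are large and their ratios $p/n$ stay in a compact subset of $(1/2,2)$, the last student retains at least half of the teacher's expected test error. This holds for every chain length, every schedule of sizes, every target and every random feature ridge teacher. Both the factor $1/2$ and the band are sharp. At every fixed ratio outside $[1/2,2]$, a chain turns a teacher whose error does not decay into a minimax optimal student, and we find the number of students needed up to a constant factor.

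## 1 Introduction

Models are often trained on the predictions of earlier models, which may themselves have been trained in this way. In weak-to-strong generalization (W2SG), the later model is more accurate than its supervisor (Burns et al., 2023). Wu et al. (2026a) showed that, in random feature ridge regression (RFRR), the gain can change the exponent of the scaling law. Their student can be minimax optimal even when the teacher's error stays of constant order.

Both of their mechanisms, variance reduction and bias reduction, use a strongly constrained student. Their Corollaries 2 and 3 require $z_{\mathsf s}<\gamma_{n_{\mathsf s}}$, meaning that the student's effective dimension is polynomially smaller than its sample size. This excludes ridgeless students whose width $p$ is proportional to their sample size $n$. Still, one ridgeless student can improve on its teacher (Zeinalpour and Najafi, 2026), and such improvements can accumulate (Wu et al., 2026b). We therefore ask: *for which ratios $p/n$ can repeated distillation replace regularization?*

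The answer does not depend on the source and capacity exponents. Our contributions are as follows.

- For identical students, we show that the expected error diverges along the chain exactly when $1/2\le p/n\le2$. This holds at finite sizes and for every spectrum (Theorem 1).
- Inside this band, we prove that no schedule of large students reduces the error of any RFRR teacher by more than half (Theorem 2). The schedule may mix over- and under-parameterized students.
- Outside the band, we give matching upper and lower bounds for the best chain of a given length (Theorem 3). In particular, the minimax rate is attained (Corollary 1).

For a single model, the error blows up only at the interpolation peak $p\approx n$. Repeated distillation widens this peak by a factor of two on each side.

## 2 Related work

**Weak-to-strong generalization.** Ildiz et al. (2025) show that surrogate labels can help a ridgeless linear student without changing its exponent. Medvedev et al. (2025) and Oliveira and Paquette (2026) obtain polynomial gains for random features through early stopping. Wu et al. (2026a) obtain them through the student's ridge and width, building on Defilippis et al. (2024). Zeinalpour and Najafi (2026) characterize when one ridgeless student beats its teacher, in linear and random feature models. Their thresholds depend on the spectrum and the noise level.

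**Repeated distillation.** Mobahi et al. (2020), Pareek et al. (2024) and Lecoiu et al. (2026) iterate ridge regression on fixed inputs. Dohmatob et al. (2024) study the degradation caused by relabeling fresh inputs. Closest to this paper, Wu et al. (2026b) derive risk recursions for iterated linear regression on fresh inputs with well-conditioned covariances, and observe that iteration acts as a spectral filter. Our construction uses that idea. Their students share one feature space, whereas the band studied here comes from redrawing finitely many features.

**Random features and double descent.** The interpolation peak is analyzed by Belkin et al. (2020) and Mei and Montanari (2022), among others. Our one-step formulas use known tools: Gaussian conditioning as in Jacot et al. (2020), sign symmetry of the design, and leave-one-out estimates as in Bartlett et al. (2020) and Misiakiewicz and Saeed (2024). The new ingredient is control of arbitrarily long products of different one-step operators. For the lower bound, we find a set of Stieltjes functions that all of these operators preserve.

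## 3 Setting

**Random feature model.** We use the Gaussian instance of the model of Wu et al. (2026a). Let $\Sigma=\operatorname{diag}(x_1,x_2,\dots)$, with $x_1\ge x_2\ge\dots>0$ and $\sum_kx_k<\infty$. An input has i.i.d. $\mathcal N(0,1)$ coordinates, and a feature is drawn from $\mathcal N(0,\Sigma)$. Stack $n$ inputs in the rows of $G$ and $p$ features in the rows of $F$, and set $Z=GF^\top/\sqrt p$. Given labels $y$, RFRR returns the coefficient vector
$$\beta=p^{-1/2}F^\top(Z^\top Z+\lambda)^{-1}Z^\top y\in\ell_2 .$$
The *ridgeless* model is the limit $\lambda\downarrow0$. For ridgeless models we always assume $|n-p|\ge2$, which makes second moments finite, and we write
$$N=n\wedge p,\qquad \rho=\frac{N}{|n-p|-1}.$$

**Teacher.** The teacher $\beta_0$ is an RFRR model with parameters $(n_0,p_0,\lambda_0)$. Its labels are $G_0\beta_*+\varepsilon$, where $\beta_*\in\ell_2$ and $\varepsilon\sim\mathcal N(0,\tau^2I)$.

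**Students.** A *chain* is a deterministic sequence of sizes $(n_j,p_j)_{1\le j\le T}$. Student $j$ draws fresh $G_j,F_j$ and fits the ridgeless model $\beta_j$ to the labels $G_j\beta_{j-1}$. Its expected excess test error is
$$R_j=\mathbb E\|\beta_j-\beta_*\|_2^2 .$$

## 4 Test error along a chain

### 4.1 Identical students

**Theorem 1.** *Let $\Sigma$ be arbitrary, let all students have the same sizes $(n,p)$, and start the chain from a fixed nonzero $\beta_0\in\ell_2$. As $T\to\infty$, the quantity $\mathbb E\|\beta_T\|_2^2$*

- *grows exponentially if $1/2\le p/n\le2$;*
- *stays between two positive constants if $p=2n+1$ or $n=2p+1$;*
- *decays exponentially otherwise.*

The proof (Appendix A) rests on two dual conservation laws. When $n=2p+1$, a student preserves the expected squared norm. When $p=2n+1$, it preserves the second moments of the prior $\mathcal N(0,\Sigma)$. The latter is reminiscent of iterated Bayesian learning (Griffiths and Kalish, 2007).

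### 4.2 Arbitrary students

Theorem 1 does not exclude W2SG inside the band. A chain could stop before it diverges, or change its sizes at every step. Our main result shows that neither option gains more than a factor of two.

**Theorem 2.** *Let $x_k=k^{-\alpha}$ with $\alpha>1$. Consider any target, any noise level, any RFRR teacher and any chain.*

*(a) For every $\delta\in(0,1)$ there is $N_*=N_*(\alpha,\delta)$ with the following property. If every student satisfies*
$$n_j\wedge p_j\ge N_*,\qquad \frac1{2-\delta}\le\frac{p_j}{n_j}\le2-\delta,$$
*then*
$$R_T\ \ge\ \tfrac12R_0 .$$
*No constant larger than $1/2$ works for all $\alpha$ and $\delta$.*

*(b) If some student has $n_j\wedge p_j\le N$, then $R_T\ge c(\alpha,N)\|\beta_*\|_2^2$, where $c(\alpha,N)>0$.*

The proof is deferred to Appendix C. It has two stages: *(i)* each student is compared entrywise with an idealized student on the edge of the band, and *(ii)* products of idealized students are controlled by an exact identity. The comparison is one-sided, so no error accumulates with $T$.

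**Discussion.** Theorem 2 applies to both variance-dominated and bias-dominated teachers. It therefore rules out both mechanisms of Wu et al. (2026a) inside the band.

For $p>n$, the threshold cannot be read off from the change in norm over one step. Suppose a large student removes a fraction $b$ of the mean of some mode. Lemmas 1 and 2 show that, asymptotically, it multiplies the expected squared norm of an input in that mode by
$$(1-b)^2+(\alpha-1)b^2+\rho b .$$
This agrees with the ridgeless limit of the operator $\boldsymbol\Lambda_0$ of Wu et al. (2026a). At $\rho=1$ its minimum is $1-1/(4\alpha)$, so students just inside the band do contract some modes. Conversely, for $\alpha>2$, students outside the band amplify the high modes. The threshold describes whether the contractions can be compounded.

## 5 Scaling laws for the test error

We now impose the source and capacity conditions
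$$x_k=k^{-\alpha},\qquad\beta_{*,k}=k^{-(1+2\alpha r)/2},\qquad\alpha>1,\quad0<r<1 .$$
The corresponding minimax exponent is $\gamma_*=2\alpha r/(1+2\alpha r)$ (Caponnetto and De Vito, 2007).

**Teacher scaling law.** Fix $\tau>0$ and a positive ratio $\psi_0\ne1$. Take a ridgeless teacher with $p_0=\lceil\psi_0n_0\rceil$. By Lemmas 1 and 2, its error is $R_0=\Theta(1)$.

**Student scaling laws.** Let $R^\star_\psi(n_0,T)$ be the infimum of the final error over all chains with at most $T$ students and $p_j=\lceil\psi n_j\rceil$. The sample sizes $n_j$ are unrestricted.

**Theorem 3.** *Fix a positive $\psi\notin[1/2,2]$. For all large $n_0$ and all $T\ge\log n_0$,*
$$c\,e^{c\Delta}\,\mathsf R\ \le\ R^\star_\psi(n_0,T)\ \le\ C\,e^{C\Delta}\,\mathsf R,$$
*where*
$$\mathsf R=n_0^{-\gamma_*}+\big(n_0^\alpha T^{1/\alpha}\big)^{-\frac1{\alpha+1}},\qquad \Delta=\Big(\frac{(\log n_0)^{\alpha+1}}T\Big)^{1/\alpha},$$
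*and $c,C>0$ depend only on $\alpha,r,\tau,\psi_0,\psi$.*

The proof is deferred to Appendices D and E. The upper bound uses sample sizes that decrease geometrically and then stay constant.

### 5.1 Weak-to-strong generalization

**Corollary 1.** *If $1/2<\psi<2$, then $\inf_TR^\star_\psi(n_0,T)=\Theta(1)$. If $\psi\notin[1/2,2]$, then $R^\star_\psi(n_0,T)=O(n_0^{-\gamma_*})$ if and only if*
$$T=\Omega\Big((\log n_0)^{\alpha+1}+n_0^{\frac{\alpha^2(2r-1)}{1+2\alpha r}}\Big).$$

The first claim follows from Theorem 2. For the second, Theorem 3 requires exactly that $\Delta=O(1)$ and $\mathsf R=O(n_0^{-\gamma_*})$. Values $T<\log n_0$ are covered by monotonicity in $T$.

**Discussion.** With the same teacher, students at ratio $1.99$ cannot make the error vanish, while students at ratio $2.01$ reach the minimax rate. The latter all fit their labels exactly. The required chain length is polylogarithmic for $r\le1/2$ and polynomial for $r>1/2$. In the second case, the limiting error comes from repeatedly encoding the leading modes of the target in new features.

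## 6 Conclusion

The improved scaling laws of Wu et al. (2026a) survive the removal of the ridge and of any polynomial gap between width and sample size, provided distillation is repeated and $p/n$ lies outside $[1/2,2]$. Inside the open band, no chain improves the exponent. Our statements concern expected error, Gaussian features and sizes fixed in advance. At the two endpoint ratios, we have treated only identical students.

## Notation

Products and squares of sequences are entrywise. So is $\le$, for both sequences and matrices, while $\preceq$ is the semidefinite order. The sequence of ones is $\mathbf 1$, and $\delta_{kl}$ is the Kronecker symbol.

Given $N$, let $g_1,g_2,\dots$ be i.i.d. $\mathcal N(0,I_N)$, and define
$$H_J=\sum_{k\notin J}x_kg_kg_k^\top,\qquad H=H_\emptyset,\qquad P_{kl}=\sqrt{x_kx_l}\,g_k^\top H^{-1}g_l .$$
Then $P$ is the orthogonal projection onto the span of $N$ independent $\mathcal N(0,\Sigma)$ vectors. This fact and the Sherman–Morrison formula give
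$$\sum_lP_{kl}^2=P_{kk},\qquad\sum_kP_{kk}=N,\qquad1-P_{kk}=\frac1{1+x_kg_k^\top H_{\{k\}}^{-1}g_k}.\tag{1}$$
Set $d_k=\mathbb EP_{kk}$ and $e_k=\mathbb EP_{kk}^2$. By (1), $d_k^2\le e_k\le d_k$ and $\sup_kd_k<1$. An additional first subscript $j$ refers to model $j$ of the chain.

## A Proof of Theorem 1: Exact moments

Define
$$Q_{kl}=\mathbb EP_{kl}^2+\frac\rho N\mathbb E[(1-P_{kk})P_{ll}],\qquad M=\begin{cases}\Sigma Q\Sigma^{-1},&p>n,\\ Q^\top,&p<n.\end{cases}$$
By (1),
$$Q\mathbf 1=\mathbf 1+(\rho-1)(\mathbf 1-d).\tag{2}$$

**Lemma 1.** *Fit a ridgeless model $\beta$ to $y=Gv+\varepsilon$, where $v\in\ell_2$ is fixed and $\varepsilon\sim\mathcal N(0,\tau^2I)$. Then $\mathbb E\beta=dv$ and $\mathbb E\beta^2=Mv^2+\tau^2\zeta$, where*
$$\zeta_k=\begin{cases}x_k^2\,\mathbb E[g_k^\top H^{-2}g_k]+\frac\rho Nx_k\,\mathbb E[(1-P_{kk})\operatorname{Tr}H^{-1}],&p>n,\\ \frac\rho Nd_k,&p<n.\end{cases}$$

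*Proof.* Recall that an $N\times N$ Wishart matrix with scale $S$ and $m\ge N+2$ degrees of freedom has expected inverse $S^{-1}/(m-N-1)$.

Let $p>n$ and condition on $G$ and $y$. The columns of $G$ are the $g_k$. For a feature $f$, we have $Gf\sim\mathcal N(0,H)$. Moreover, $f_k$ equals $x_kg_k^\top H^{-1}Gf$ plus an independent centered Gaussian of variance $x_k(1-P_{kk})$. Substituting into $\beta=p^{-1/2}F^\top Z^\top(ZZ^\top)^{-1}y$ gives
$$\mathbb E[\beta_k\mid G,y]=x_kg_k^\top H^{-1}y,\qquad\operatorname{Var}(\beta_k\mid G,y)=x_k(1-P_{kk})\frac{y^\top H^{-1}y}{p-n-1}.$$

Let $p<n$ and condition on $F$. Let $P=UU^\top$ project onto its row space, where $U$ has orthonormal columns. Then
$$\beta=Pv+U(GU)^\dagger\big(G(I-P)v+\varepsilon\big).$$
The last bracket is independent of $GU$. Thus $\beta$ has conditional mean $Pv$ and conditional covariance $(\|(I-P)v\|^2+\tau^2)P/(n-p-1)$.

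In both cases, expand in the coordinates of $v$ and average over independent sign changes $g_l\mapsto\pm g_l$. These fix $H$ and the diagonal of $P$, and cancel all cross terms. ∎

*Proof of Theorem 1.* The three cases are $\rho>1$, $\rho=1$ and $\rho<1$. By (2), the entries of $Q\mathbf 1$ are respectively bounded below by a constant larger than one, equal to one, or bounded above by a constant smaller than one. If $p<n$, the claim follows from $\mathbb E\|\beta_T\|^2=\langle\beta_0^2,Q^T\mathbf 1\rangle$.

If $p>n$, then $\mathbb E\|\beta_T\|^2=\langle x,Q^{T-1}u\rangle$ with $u=Q\Sigma^{-1}\beta_0^2$. It suffices to show that $c\mathbf 1\le u\le C\mathbf 1$. We have $Q_{kl}\le(1+\rho)d_l$ and $d_l/x_l\le\mathbb E\operatorname{Tr}H_{\{l\}}^{-1}$. The last quantity is bounded in $l$, since $H_{\{l\}}$ dominates $x_{N+3}$ times a Wishart matrix with $N+2$ degrees of freedom. This gives the upper bound. For the lower bound, fix $l$ with $\beta_{0,l}\ne0$. The numbers $\mathbb E[(1-P_{kk})P_{ll}]$ are positive and tend to $d_l>0$ as $k\to\infty$. ∎

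## B Entrywise estimates for one model

From now on, $x_k=k^{-\alpha}$. For $\mu>0$, write
$$a_k=\frac{x_k}{x_k+\mu},\qquad b_k=1-a_k,\qquad D=\sum_ka_k,\qquad D'=\sum_ka_kb_k .$$
Note that $x_kb_k=\mu a_k$. Comparison with an integral gives $D\le C\mu^{-1/\alpha}$ for all $\mu$, and $D\asymp D'\asymp\mu^{-1/\alpha}$ for $\mu\le1$.

**Lemma 2.** *Let $\mu=1/\mathbb E\operatorname{Tr}H^{-1}$. As $N\to\infty$, we have $\mu\asymp N^{-\alpha}$ and $D\sim N$. Uniformly in $k,l,\rho$:*

1. *$P_{kk}/a_k\to1$ and $(1-P_{kk})/b_k\to1$ in $L^2$.*
2. *$\mathbb EP_{kl}^2\sim a_kb_ka_lb_l/D'$ for $k\ne l$, and $\operatorname{Var}P_{kk}\ge(1-o(1))a_k^2b_k^2/D'$.*
3. *$\zeta_k\sim\mathbb 1_{p>n}\,a_k^2/D'+\rho a_k/N$.*

*Proof.* Write $U=O_*(t)$ if, for every $s\ge1$, $\|U\|_{L^s}\le C_st$ for all large $N$, uniformly in the indices. Throughout, $|J|\le2$.

**Moment bounds.** We have $H_J\succeq x_{2N+2}W$, where $W$ is a standard Wishart matrix with $2N$ degrees of freedom. Proposition A.3 of Halko et al. (2011) gives
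$$\mathbb P(\|W^{-1}\|\ge t/N)\le(2e^2/t)^{(N+1)/2}.$$
Hence $\|H_J^{-1}\|=O_*(N^{\alpha-1})$. For $k\in J$, it follows that $Y_{k,J}:=g_k^\top H_J^{-1}g_k=O_*(N^\alpha)$.

Let $\Pi$ project onto the orthogonal complement of $\{g_m:m\le N/2,\ m\ne k\}$, and put $v=\Pi g_k/\|\Pi g_k\|^2$. Since $\langle v,g_k\rangle=1$, Cauchy–Schwarz gives
$$\frac1{Y_{k,J}}\le v^\top H_Jv\le\sum_{m>N/2,\ m\ne k}x_m\langle g_m,v\rangle^2=O_*(N^{-\alpha}).$$
The last step uses Minkowski's inequality: each $\langle g_m,v\rangle^2$ is a ratio $\chi^2_1/\chi^2_{N'}$ of independent variables with $N'\ge N/2$.

**Concentration.** Eigenvalue interlacing gives
$$0\le\operatorname{Tr}H_J^{-s}-\operatorname{Tr}H^{-s}\le2\|H_J^{-1}\|^s,\qquad s=1,2 .$$
Since $\mathbb EY_{k,J}=\mathbb E\operatorname{Tr}H_J^{-1}$, we obtain $\mu\asymp N^{-\alpha}$. Using $\operatorname{Tr}H^{-2}\ge(\operatorname{Tr}H^{-1})^2/N$, we also obtain
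$$\mathbb E\operatorname{Tr}H_J^{-2}\sim\mathbb E\operatorname{Tr}H^{-2}\asymp N^{2\alpha-1}.$$

Deleting row and column $i$ of $H$ changes the trace of its inverse by at most $\|H^{-1}\|$, again by interlacing. The Efron–Stein inequality, applied to the $N$ independent rows of $(g_1,g_2,\dots)$, yields $\operatorname{Var}\operatorname{Tr}H^{-1}=O(N^{2\alpha-1})$. Also, $\operatorname{Var}(Y_{k,J}\mid H_J)=2\operatorname{Tr}H_J^{-2}$. Thus $\mu\operatorname{Tr}H^{-1}$ and $\mu Y_{k,J}$ tend to one in $L^2$.

Write $U\approx1$ if $U>0$, both $U$ and $1/U$ are $O_*(1)$, and $U\to1$ in probability uniformly. This property implies $L^2$ convergence. It is preserved by products, inverses and convex combinations with $1$. We have shown that $\mu Y_{k,J}\approx1$, so
$$b_k(1+x_kY_{k,J})=b_k+a_k\mu Y_{k,J}\approx1 .$$
With (1), this proves item 1. Summing over $k$ gives $D\sim N$.

**Second-order terms.** For $J=\{k,l\}$, Sherman–Morrison gives
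$$P_{kl}^2=\frac{x_kx_l\,(g_k^\top H_J^{-1}g_l)^2}{(1+x_kY_{k,\{k\}})^2(1+x_lY_{l,J})^2},\qquad g_k^\top H^{-2}g_k=\frac{g_k^\top H_{\{k\}}^{-2}g_k}{(1+x_kY_{k,\{k\}})^2}.$$
Let $Y'$ be obtained from $Y=Y_{k,\{k\}}$ by resampling $g_k$. Then
$$\operatorname{Var}P_{kk}\ge\frac12\,\mathbb E\frac{x_k^2(Y-Y')^2}{(1+x_kY)^2(1+x_kY')^2}.$$
Each of $(g_k^\top H_J^{-1}g_l)^2$, $g_k^\top H_{\{k\}}^{-2}g_k$ and $(Y-Y')^2/4$ has mean asymptotic to $\mathbb E\operatorname{Tr}H^{-2}$. By conditional Gaussian hypercontractivity, each has $L^2$ norm $O(N^{2\alpha-1})$. Multiplying it by a factor $U\approx1$ therefore changes its mean by a factor $1+o(1)$.

With $\omega=\mu^2\,\mathbb E\operatorname{Tr}H^{-2}$, this gives
$$\mathbb EP_{kl}^2\sim\omega a_kb_ka_lb_l,\qquad x_k^2\,\mathbb E[g_k^\top H^{-2}g_k]\sim\omega a_k^2,\qquad\operatorname{Var}P_{kk}\ge(2-o(1))\omega a_k^2b_k^2 .$$
Finally, $\sum_{l\ne k}\mathbb EP_{kl}^2=\mathbb E[P_{kk}(1-P_{kk})]\sim a_kb_k$ forces $\omega\sim1/D'$. Items 2 and 3 follow, using also $x_k\mathbb E[(1-P_{kk})\operatorname{Tr}H^{-1}]\sim a_k$. ∎

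We record two consequences. For large $N$,
$$\frac1{1+2\mu k^\alpha}\le d_k\le\frac1{1+\mu k^\alpha/2},\tag{3}$$
and, on both sides of the interpolation peak,
$$d_k^2\delta_{kl}+c\rho\,\frac{a_kb_l}N\ \le\ M_{kl}\ \le\ e_k\delta_{kl}+C(1+\rho)\frac{a_kb_l}N .\tag{4}$$

## C Proof of Theorem 2: The lower bound inside the band

### C.1 Idealized students

For $\mu>0$, define
$$\widetilde Q_{kl}(\mu)=a_k^2\delta_{kl}+\frac{a_kb_ka_lb_l}{D'}+\frac{b_ka_l}D .$$
Call $\widetilde M$ *idealized* if it equals $\Sigma\widetilde Q(\mu)\Sigma^{-1}$ (wide type) or $\widetilde Q(\mu)^\top$ (narrow type) for some $\mu$.

**Lemma 3.** *Every column of a finite product of idealized matrices has sum at least $1/2$.*

*Proof.* For $z>0$ and a bounded sequence $w$, put
$$a^z_k=\frac{x_k}{x_k+z},\qquad\mathcal D(z)=\sum_ka_k^z,\qquad\Phi_w(z)=\frac{\langle a^z,w\rangle}{\mathcal D(z)}.$$
The function $\Phi_w$ is smooth on $(0,\infty)$. Below, all measures are finite, nonnegative and supported on $[0,1]$. Call $w$ *admissible* if $w\ge\frac12\mathbf 1$ and
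$$\Phi_w(z)=c_0+\int\frac{m(dt)}{z+t}\quad\text{for some }c_0\ge1\text{ and some measure }m.\tag{5}$$
The sequence $\mathbf 1$ is admissible. It suffices to show that $w'=\widetilde M^\top w$ is admissible whenever $w$ is.

**Pointwise bound.** Set
$$\phi=\Phi_w(\mu)\ge1,\qquad A=\frac{\langle a^2,w\rangle}{D'},\qquad A'=\frac{\langle ab,w\rangle}{D'},$$
so that $(A+A')D'=\phi D$. Then
$$w'=a^2w+\phi b+\begin{cases}Ab^2&\text{(wide)},\\ A'ab&\text{(narrow)}.\end{cases}$$
Thus $w'$ is bounded, and $w'_k\ge a_k^2/2+b_k=(1+b_k^2)/2\ge1/2$.

**An identity for $\Phi_{w'}$.** For $z\ne\mu$, let $\theta=\mu/(\mu-z)$. Partial fractions give
$$\begin{aligned}a^zb&=\theta(a^z-a),& a^zb^2&=\theta^2(a^z-a)-\theta ab,\\ a^zab&=\theta(1-\theta)(a^z-a)+\theta ab,\qquad& a^za^2&=(1-\theta)^2a^z+\theta(1-\theta)a+\theta a^2 .\end{aligned}$$
Substitute these into $\langle a^z,w'\rangle$ and multiply by $(z-\mu)^2/\mathcal D(z)$. The result is
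$$(z-\mu)^2\Phi_{w'}(z)=z^2\Phi_w(z)+\mu(\mu-z)\phi+\begin{cases}\mu^2A-\dfrac{\mu^2D(A+\phi)}{\mathcal D(z)}&\text{(wide)},\\[3mm] -\mu zA'+\dfrac{\mu D(A'-\phi)\,z}{\mathcal D(z)}&\text{(narrow)}.\end{cases}\tag{6}$$
Here $A'\ge\phi$. Indeed, the derivative of $\Phi_w$ at $\mu$ equals $(\phi-A')D'/(\mu D)$, and it is nonpositive by (5).

**Preservation of (5).** Write $\equiv$ for equality up to an affine function of $z$. With the unit vector $u_k=(x_k/\operatorname{Tr}\Sigma)^{1/2}$, we have $\mathcal D(z)=\operatorname{Tr}\Sigma\cdot\langle u,(\Sigma+z)^{-1}u\rangle$. Let $\Sigma_\perp$ be the compression of $\Sigma$ to $u^\perp$, and let $v$ be the projection of $\Sigma u$ onto $u^\perp$. The Schur complement formula reads
$$\frac{\operatorname{Tr}\Sigma}{\mathcal D(z)}=z+\langle u,\Sigma u\rangle-\langle v,(\Sigma_\perp+z)^{-1}v\rangle .$$
By the spectral theorem, there is a measure $m_0$ such that
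$$-\frac1{\mathcal D(z)}\equiv\int\frac{m_0(dt)}{z+t},\qquad\frac z{\mathcal D(z)}\equiv\frac{z^2}{\operatorname{Tr}\Sigma}+\int\frac{t\,m_0(dt)}{z+t}.$$
Also, $z^2\Phi_w(z)\equiv c_0z^2+\int t^2m(dt)/(z+t)$. These three functions enter (6) with nonnegative coefficients. Hence
$$(z-\mu)^2\Phi_{w'}(z)\equiv c_0'z^2+\int\frac{m'(dt)}{z+t}$$
for some $c_0'\ge c_0$ and some measure $m'$. Now $z^2\equiv(z-\mu)^2$ and $\frac1{z+t}\equiv\frac{(z-\mu)^2}{(\mu+t)^2(z+t)}$. Therefore
$$(z-\mu)^2\Big[\Phi_{w'}(z)-c_0'-\int\frac{m'(dt)}{(\mu+t)^2(z+t)}\Big]$$
is affine. It has a double zero at $\mu$, so it vanishes identically. This proves (5) for $w'$. ∎

### C.2 Comparison with the actual chain

**Students.** Under the hypothesis of part (a), each student has $\rho\ge1+\delta$. Put $\widetilde\mu=\sup_kx_k(1-d_k)/d_k$, and mark quantities evaluated at $\widetilde\mu$ with a tilde. Then $d\ge\widetilde a$, and Lemma 2 gives $\widetilde\mu\sim\mu$. By the same lemma,
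$$Q_{kl}\ge\widetilde a_k^2\delta_{kl}+(1-o(1))\bigg[\frac{\widetilde a_k\widetilde b_k\widetilde a_l\widetilde b_l}{\widetilde D'}+(1+\delta)\frac{\widetilde b_k\widetilde a_l}{\widetilde D}\bigg].$$
The first fraction is at most a constant times the second. The surplus $\delta$ thus absorbs the $o(1)$ term, and $Q\ge\widetilde Q(\widetilde\mu)$ once $N\ge N_*(\alpha,\delta)$. All entries are nonnegative, so Lemma 3 gives
$$w:=(M_T\cdots M_1)^\top\mathbf 1\ge\tfrac12\mathbf 1 .\tag{7}$$

**Teacher.** We claim that $\mathbb E\beta_{0,k}=t_k\beta_{*,k}$ with $t_k\in[0,1]$. For $\lambda_0=0$, this follows from Lemma 1.

For $\lambda_0>0$, condition on $F_0$ and write $F_0^\top F_0/p_0=\sum_i\hat x_iu_iu_i^\top$ in an orthonormal basis. The vectors $h_i=G_0u_i$ are i.i.d. standard Gaussian, and
$$\langle u_i,\beta_0\rangle=\hat x_ih_i^\top S^{-1}y,\qquad S=\lambda_0+\sum_l\hat x_lh_lh_l^\top .$$
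By sign symmetry, the conditional mean is $\mathbb E[\hat x_ih_i^\top S^{-1}h_i\mid F_0]\,\langle u_i,\beta_*\rangle$, and the prefactor lies in $[0,1]$. Hence $\mathbb E\beta_0=\Lambda\beta_*$ for an operator $0\preceq\Lambda\preceq I$ that does not depend on $\beta_*$. The model is invariant under changing the sign of any coordinate, so $\Lambda$ is diagonal. This proves the claim.

**Combining the terms.** Let $\pi=\prod_{j=1}^Td_j$. For every chain, Lemma 1 gives $\mathbb E\beta_T=\pi t\beta_*$ and $\mathbb E\|\beta_T\|^2=\langle w,\mathbb E\beta_0^2\rangle$, with $w\ge\pi^2$. Therefore
$$R_T\ge\sum_k(1-\pi_kt_k)^2\beta_{*,k}^2+\sum_kw_k\operatorname{Var}\beta_{0,k}.$$
The first sum is at least $\|\mathbb E\beta_0-\beta_*\|^2$. Together with (7), this gives $R_T\ge R_0/2$. Under the hypothesis of part (b), $\sup_k\pi_k$ is at most a constant smaller than one that depends only on $\alpha$ and $N$. The first sum then proves (b).

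### C.3 Optimality of the constant

Take $\alpha\le2$, $\beta_*=0$ and $\tau=1$. Use a ridgeless teacher with $(n_0,p_0)=(\lceil\theta N\rceil,N^2)$ and $T$ students with sizes $(N,\lfloor(2-\delta)N\rfloor)$. Then $R_T/R_0$ is the average of $w_k$ with weights $\zeta_{0,k}$.

As $N\to\infty$, Riemann sums give $\sum_ka_k^2/D'\to\alpha-1$, and the students have $\rho\to1/(1-\delta)$. Fix $\eta>0$. If $\alpha-1$ and $\delta$ are small and $N$ is large, Lemma 2 gives
$$M^\top v\le a^2v+(b+\eta\mathbf 1)\|v\|_\infty\qquad\text{for all bounded }v\ge0 .$$
Since $a_k^2+b_k\le1$, iteration yields
$$w_k\le(1+\eta)^T\Big[a_k^{2T}+\frac1{1+a_k}+\eta T\Big].$$
Under the weights $\zeta_{0,k}$, the variable $s=\mu_0k^\alpha$ has limiting density proportional to $s^{1/\alpha-1}(1+s)^{-2}$. These laws are tight in $(0,\infty)$, uniformly in $\alpha\in(1,2]$. Since $D\sim N$, we have $\mu/\mu_0\to\theta^\alpha$, so $a_k\sim(1+\theta^\alpha s)^{-1}$. Choose $\theta$ small, then $T$ large, then $\eta$ small. The resulting bound on $\limsup_NR_T/R_0$ is arbitrarily close to $1/2$. ∎

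## D Proof of Theorem 3: Lower bound

Write $n=n_0$, $L=\log n$, $\kappa=1+1/\alpha$ and $s_j=\mathbb E\beta_j^2$. Let $\gamma_0=\gamma_*\wedge\frac\alpha{\alpha+1}$. Since $\Delta\le L$ and $\mathsf R\le2n^{-\gamma_0}$, every chain with error at least $cn^{-\gamma_0/2}$ satisfies the claim. By Theorem 2(b), we may thus assume that (3) and (4) hold for all models, with $\rho_j\asymp1$.

Let the chain have $T'\le T$ students, and put
$$S_j=\mu_0+\dots+\mu_j,\qquad K_j=S_j^{-1/\alpha},\qquad K=K_{T'} .$$

**Bias.** By (3), $\prod_{j=0}^{T'}d_{j,k}\le2/3$ for $k\ge K$. If $K<1$, the error is bounded below by a constant. We may therefore assume $K\ge1$, and then $R_{T'}\ge cK^{-2\alpha r}$.

**Variance.** Let $\eta_0=c/n$ and $\eta_j=c\langle b_j,s_{j-1}\rangle/N_j$, with $c$ small. Lemmas 1 and 2, together with (4), give
$$\operatorname{Var}\beta_{0,k}\ge d_{0,k}^2\eta_0,\qquad\operatorname{Var}\beta_{j,k}\ge d_{j,k}^2(\operatorname{Var}\beta_{j-1,k}+\eta_j).$$
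Put $\sigma_j=\eta_0+\dots+\eta_j$. By (3),
$$\operatorname{Var}\beta_{j,k}\ge e^{-4}\sigma_j\qquad\text{for }k\le K_j .\tag{8}$$
In particular, $R_{T'}\ge cK\sigma_{T'}\ge cK/n$, so we may assume $K\le n^{1-\gamma_0/2}$. We now bound $\sigma_{T'}$ in two ways.

**Noise created from noise.** Let $h_j=\mu_j/S_{j-1}$ and $u_j=\log(1+h_j)$. In the sum defining $\eta_j$, keep only the modes $K_{j-1}/2<k\le K_{j-1}$. By (8),
$$\eta_j\ge c\,\sigma_{j-1}h_j^{1/\alpha}(h_j\wedge1).$$
Comparing orders at $h_j\to0$ and $h_j\to\infty$, we get $\log(\sigma_j/\sigma_{j-1})\ge c\,(u_j^\kappa\wedge u_j)$.

Since $K_0\asymp n$, we have $\sum_ju_j=\alpha\log(K_0/K)\ge\gamma_0L/2$. Steps with $u_j<\epsilon:=\gamma_0L/(4T)$ contribute at most $\gamma_0L/4$ to this sum. Each remaining step satisfies $u_j^\kappa\wedge u_j\ge\epsilon^{1/\alpha}u_j$. Thus $\sigma_{T'}\ge ce^{c\Delta}/n$.

**Noise created from signal.** Since $K\ge1$ and $\beta_{*,1}=1$, (3) gives $s_{j-1,1}\ge e^{-4}$. Keeping only the first mode yields $\eta_j\ge c\mu_j^\kappa$, which also holds for $j=0$. By Hölder's inequality, $\sigma_{T'}\ge cT^{-1/\alpha}K^{-1-\alpha}$.

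**Combining the terms.** With $\tilde n=ne^{-c\Delta}$, we have shown that
$$R_{T'}\ge c\big(K^{-2\alpha r}+K/\tilde n+K^{-\alpha}T^{-1/\alpha}\big).$$
For every $K$, the first two terms sum to at least $\tilde n^{-\gamma_*}$, and the last two sum to at least $(\tilde n^\alpha T^{1/\alpha})^{-1/(\alpha+1)}$. This proves the lower bound. ∎

## E Proof of Theorem 3: Upper bound

### E.1 The schedule

Keep the notation $n,L,\kappa,s_j$, and let $\epsilon_0\le1/2$ be the constant of Lemma 4 below. If $T\le2L/\epsilon_0$, then $\Delta\ge cL$, and the teacher alone satisfies the bound for large $C$. At $T=\lfloor n^{\alpha\gamma_*}\rfloor$ the claimed bound is already $O(n^{-\gamma_*})$, so larger $T$ follow by monotonicity.

In the remaining range, set
$$K=n^{1-\gamma_*}\vee\big(nT^{-1/\alpha}\big)^{\frac1{\alpha+1}},\qquad\epsilon=\frac{2L}T,\qquad\bar n_j=ne^{-\epsilon j}\vee KT^{1/\alpha},\qquad n_j=\lceil\bar n_j\rceil .$$
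Then $\bar n_0=n$ and $K^{-2\alpha r}\le K/n\le\mathsf R$. The numbers $\nu_j=\bar n_j^{-\alpha}\asymp\mu_j$ satisfy $1\le\nu_j/\nu_{j-1}\le e^{\alpha\epsilon}$. They are at most $K^{-\alpha}/T$, with equality for $j\ge T/2$.

Write $M_j=\operatorname{diag}(e_j)+B_j$. By (3), (4) and $1-d_k\le1-e_k\le2(1-d_k)$,
$$0\le B_j\le\frac{C\,a_jb_j^\top}{\bar n_j},\qquad\mathbf 1-e_j\asymp b_j,\qquad a_{j,k}\vee e_{j,k}\le\frac1{1+c\nu_jk^\alpha}.\tag{9}$$

Because $\psi\notin[1/2,2]$, all students have $\rho_j\le\rho_*$ for a constant $\rho_*<1$. By (2), row $k$ of $Q-\operatorname{diag}(e)$ sums to
$$(1-e_k)-(1-\rho)(1-d_k)\le q(1-e_k),\qquad q=\frac{1+\rho_*}2<1 .$$
Hence, for $j\ge1$,
$$B_jx\le q(\mathbf 1-e_j)x\quad\text{if }\psi>2,\qquad\quad B_j^\top\mathbf 1\le q(\mathbf 1-e_j)\quad\text{if }\psi<\tfrac12 .\tag{10}$$
This is the only place where the threshold is used.

### E.2 Propagation of noise

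For $0\le i<j\le T$, let $M_{(i,j)}=M_{j-1}\cdots M_{i+1}$ and $e_{(i,j)}=\prod_{i<t<j}e_t$. Define
$$\Gamma_{ij}=\frac{\langle b_j,M_{(i,j)}a_i\rangle}{\bar n_j},\qquad\Gamma^0_{ij}=\frac{\langle b_j,e_{(i,j)}a_i\rangle}{\bar n_j}.$$
The quantity $\Gamma_{ij}$ measures the noise created at step $j$ by a unit of noise created at step $i$.

**Lemma 4.** *There are constants $h_0,\epsilon_0,C$ such that, for $\epsilon\le\epsilon_0$,*
$$\Gamma_{ij}\le Cf_{j-i},\qquad\text{where }f_h=(h+h_0)^{-\kappa}+\xi e^{\xi h},\quad\xi=h_0\epsilon^\kappa .$$

*Proof.* Let $J=(j-i+1)\wedge\lfloor1/\epsilon\rfloor\ge2$. The last $J$ of $\nu_i,\dots,\nu_j$ are at least $e^{-\alpha}\nu_j$. Use (9), the identity $b_{j,k}=\mu_jk^\alpha a_{j,k}$, and $(1+y)^J\ge(1+Jy/2)^2$. This gives
$$\Gamma^0_{ij}\le\frac C{\bar n_j}\sum_k\frac{\nu_jk^\alpha}{(1+cJ\nu_jk^\alpha)^2}\le CJ^{-\kappa}\le C\ell_{j-i},\qquad\ell_s:=s^{-\kappa}+\epsilon^\kappa .\tag{11}$$
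Fix an integer $m\ge2$. We use (11) for steps at distance at least $m$, and (10) for closer steps.

**Case $\psi>2$.** Fix $i$ and put $y_j=M_{(i,j)}a_i$. Then
$$y_j=e_{(i,j)}a_i+\sum_{i<t<j}e_{(t,j)}B_ty_t .$$
For $y\ge0$, define the monotone sublinear functional
$$[y]_j=\nu_j\sup_k\frac{(B_jy)_k}{x_k(1-e_{j,k})}.$$
By (9) and (10), we have $[y]_j\le C\langle b_j,y\rangle/\bar n_j$ and $[x]_j\le q\nu_j$. Moreover,
$$B_ty_t\le\frac{[y_t]_t}{\nu_t}(\mathbf 1-e_t)x\le C[y_t]_t\,a_t .$$
The sum $\sum_te_{(t,j)}(\mathbf 1-e_t)$ telescopes and is at most $\mathbf 1$. Hence the terms with $t>j-m$ sum to at most $x\max_t[y_t]_t/\nu_t$, with the maximum over those $t$. Put $\eta_h=[y_{i+h}]_{i+h}$.

**Case $\psi<1/2$.** Fix $j$ and put $y_i=M_{(i,j)}^\top b_j/\bar n_j$. Then
$$y_i=e_{(i,j)}b_j/\bar n_j+\sum_{i<t<j}e_{(i,t)}B_t^\top y_t .$$
Now define $[y]_i=\bar n_i\sup_k(B_i^\top y)_k/(1-e_{i,k})$. We have $[y]_i\le C\langle a_i,y\rangle$ and $[\mathbf 1]_i\le q\bar n_i$. Moreover,
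$$B_t^\top y_t\le\frac{[y_t]_t}{\bar n_t}(\mathbf 1-e_t)\le C[y_t]_t\,\frac{b_t}{\bar n_t}.$$
By telescoping, the terms with $t<i+m$ sum to at most $\mathbf 1\max_t[y_t]_t/\bar n_t$, with the maximum over those $t$. Put $\eta_h=[y_{j-h}]_{j-h}$.

**A common scalar inequality.** In either case, applying the functional to the expansion of $y$ gives
$$\eta_h\le C_1\ell_h+C_1\sum_{s=m}^{h-1}\ell_s\eta_{h-s}+qe^{\alpha\epsilon m}\max_{0<s<m\wedge h}\eta_{h-s},\tag{12}$$
where $C_1$ does not depend on $m$ and an empty maximum is zero. The same expansions give, for $h=j-i$,
$$\Gamma_{ij}\le C\ell_h+C\sum_{s=1}^{h-1}\ell_s\eta_{h-s}.\tag{13}$$

Let $\theta_m=\sum_{s\ge m}s^{-\kappa}$, and take an integer $h_0\ge m$ with $\theta_{h_0}\le1$. For $1\le m'\le h_0$,
$$\sum_{s=m'}^{h-1}\ell_sf_{h-s}\le\big(8\theta_{m'}+2/h_0\big)f_h .\tag{14}$$
To check this, note that one of $s$ and $h-s+h_0$ is at least $(h+h_0)/2$. The convolution of the two power terms is therefore at most $8\theta_{m'}(h+h_0)^{-\kappa}$. The convolution of $s^{-\kappa}$ with the exponential term is at most $\theta_{m'}\xi e^{\xi h}$. Finally, $\epsilon^\kappa\sum_{s=1}^{h-1}f_s\le2\epsilon^\kappa e^{\xi h}\le2f_h/h_0$.

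We also have $\ell_h\le(2h_0)^\kappa f_h$, and $f_{h-s}\le(1+m/h_0)^\kappa f_h$ for $s<m\wedge h$. Choose $m$, then $h_0$, then $\epsilon_0$, so that
$$q':=C_1(8\theta_m+2/h_0)+qe^{\alpha\epsilon_0m}(1+m/h_0)^\kappa<1 .$$
Induction in (12) gives $\eta_h\le C_1(2h_0)^\kappa f_h/(1-q')$. Substitute this into (13) and apply (14) with $m'=1$. ∎

### E.3 Combining all the terms

Let $\bar s_k=\beta_{*,k}^2\mathbb 1_{k\le K}$, and put
$$\Xi=\sum_{k\le K}k^\alpha\beta_{*,k}^2,\qquad\phi=(K^\alpha T)^{-\kappa}\,\Xi .$$
Lemmas 1 and 2 give $s_0\le e_0\beta_*^2+Ca_0/n$. Since $\beta_{*,k}^2\le1/n$ for $k>K$, we also have $s_0\le\bar s+Ca_0/n$. Next, $\langle b_j,\bar s\rangle/\bar n_j\le C\phi$, so $M_j\bar s\le\bar s+C\phi a_j$. By induction,
$$s_{j-1}\le\bar s+\frac CnM_{(0,j)}a_0+C\phi\sum_{0<i<j}M_{(i,j)}a_i .$$
Define $v_0=1/n$ and $v_j=\langle b_j,s_{j-1}\rangle/\bar n_j$. Lemma 4 yields
$$v_j\le C\big(f_j/n+\phi e^{\xi T}\big).\tag{15}$$

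By (9), $s_j\le e_js_{j-1}+Cv_ja_j$. Iterating this inequality and using $\mathbb E\beta_T=\beta_*\prod_{j=0}^Td_j$, we obtain
$$R_T\le\sum_k\beta_{*,k}^2\Big(1-2\prod_{j=0}^Td_{j,k}+\prod_{j=0}^Te_{j,k}\Big)+C\sum_{j=0}^Tv_j\sum_ka_{j,k}\prod_{t=j+1}^Te_{t,k}.$$

By independence, the bracket equals $\mathbb E\big(1-\prod_jP_{j,kk}\big)^2$. Since $1-\prod_jP_{j,kk}\le\sum_j(1-P_{j,kk})$, Minkowski's inequality and Lemma 2 bound it by $C\big(1\wedge(k/K)^{2\alpha}\big)$. As $r<1$, the first sum is at most $CK^{-2\alpha r}$.

For the second sum, note that $\sum_{t=j}^T\nu_t\ge K^{-\alpha}(T-j+1)/(2T)$. By (9), the inner sum over $k$ is at most $CK\big(T/(T-j+1)\big)^{1/\alpha}$. Insert (15) and split the sum over $j$ at $T/2$. Since $\sum_j\big(T/(T-j+1)\big)^{1/\alpha}\le CT$, we get
$$R_T\le Ce^{2\xi T}\Big(\frac Kn+\frac{\Xi}{K^\alpha T^{1/\alpha}}\Big),\qquad\xi T=2^\kappa h_0\Delta .$$

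If $r>1/2$, then $\Xi\le C$, and the last fraction is at most $CK/n$ by the choice of $K$. If $r\le1/2$, then $\Xi\le2LK^{\alpha-2\alpha r}$, and that fraction is at most $2\Delta K/n$. In both cases, $R_T\le Ce^{C\Delta}\mathsf R$. ∎
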